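# On generic robustness of set-valued maps defined by continuous equations and semi-infinite inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the map that assigns to a parameter $x$ the solutions $y$ of $k$ equations $h(x,y)=0$ and of the inequalities $G(y,x,t)\le 0$, $t\in B(x)$. Hoffmann and Geletu considered its lower robustness for $k=0$ and differentiable $G$, under a constraint qualification. We assume only that $h$ is continuous, $G$ is upper semi-continuous and $B$ is upper robust with compact values.

Let $x$ range over a second countable space and $y$ over a robust subset of a separable normed space with independent continuous linear functionals $\ell_1,\dots,\ell_k$. Add $a_i\ell_i(y)+c_i$ to the $i$-th equation, and give the inequalities the right-hand side $b$. For each $(a,c)$ in a dense $G_\delta$ subset of $\mathbb R^{2k}$ and all but countably many $b$, the resulting map is lower robust at every $x$. None of the $2k+1$ parameters can be frozen.

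If the parameter space is also Baire, richer perturbations allow several feasible points to be approximated simultaneously. This holds under a dimension condition on the $y$-space, which is necessary when that space is locally compact. For open $y$-domains and upper semi-continuous $B$, "dense $G_\delta$" may be replaced by "full measure" if $k=1$, but not if $k\ge2$. Finally, we correct the criterion of Hoffmann and Geletu and extend it to finite-dimensional systems with equations, under a rank or dimension condition.

**Keywords:** robust set-valued map; quasi-continuity; marginal value function; semi-infinite system; equality constraint; Poincaré–Miranda theorem; topological dimension.

**Mathematics Subject Classification:** 90C31, 90C34, 49J53, 54C60, 54F45.

## 1. Introduction

Robustness is the weak continuity property on which the integral global optimization of Chew and Zheng [2] rests. Shi, Zheng and Zhuang [15] carried it over to set-valued maps (SVM's). In topology it is known as quasi-continuity [13].

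Hoffmann and Geletu [7] studied SVM's defined by inequalities. Their Theorems 6.29 and 6.32 derive lower robustness from a Mangasarian–Fromovitz condition, (MFCQ) or (EMFCQ), imposed jointly on the parameter and the variable. They left two matters open: equality constraints, and the relation of these conditions to $r$-regularity.

The known ways of obtaining regularity by perturbation need smooth or definable data. Spingarn and Rockafellar [16] use Sard's theorem, and Bolte, Hochart and Pauwels [1] treat definable constraints. Guerra-Vázquez, Jongen and Shikhman [5] give a generic constraint qualification for smooth generalized semi-infinite problems. For smooth parametric inequalities, Jiang, He, Hong and Zhang [9] show that small perturbations achieve linear independence of the active gradients at almost every parameter, but in general not at every parameter. For continuous data and a compact range space, Fort's theorem [4] gives lower semi-continuity on a residual set of parameters, and says nothing about the others.

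We show that lower robustness at *every* parameter is generic for continuous data. The aims of this paper are:

- to prove this for equations combined with generalized semi-infinite inequalities, under Assumptions (A) and (P) below, with no derivatives and no constraint qualification (Theorem 4.2);
- to strengthen the conclusion to simultaneous approximation of several feasible points, which (MFCQ) does not provide;
- to show in which respects the result is sharp (Sections 4.3 and 4.4);
- to address both open matters of [7] for a single, unperturbed system (Section 5).

Theorem 6.32 of [7] is not correct as printed (Example 5.1). For $k=0$, our main theorem contains a corrected version. It also shows that, on separable spaces, the printed conclusion holds at all but countably many levels, even without (EMFCQ).

## 2. Preliminaries

A set $D$ is *robust* if $D\subset\operatorname{cl}\operatorname{int}D$. For $M:X\rightrightarrows Y$ put
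$$M^{-1}(V)=\{x\mid M(x)\cap V\ne\emptyset\},\qquad M^+(V)=\{x\mid M(x)\subset V\}.$$
The map is *lower robust* (l.r.) if $M^{-1}(V)$ is robust for all open $V$, and *upper robust* (u.r.) if $M^+(V)$ is. Subsets carry the relative topology, and $|\cdot|$ is the maximum norm.

**Definition 2.1** (lower robustness of order $N$). Let $\bar y_1,\dots,\bar y_N\in M(\bar x)$, not necessarily distinct. We call $M$ *l.r. at* $(\bar x,\bar y_1,\dots,\bar y_N)$ if
$$\operatorname{int}\big(U\cap M^{-1}(V_1)\cap\dots\cap M^{-1}(V_N)\big)\neq\emptyset$$
for all open $U\ni\bar x$ and $V_j\ni\bar y_j$. If this holds at all such tuples, $M$ is *l.r. of order $N$*.

Order 1 is lower robustness. Suppose that $Y$ is metric, $M$ is l.r. of all orders and $M(\bar x)$ is totally bounded. Then $M$ is $\varepsilon$-lower robust at $\bar x$ in the sense of [7, Definition 4.11]. To see this, apply Definition 2.1 to a finite $\varepsilon/2$-net of $M(\bar x)$.

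**Example 2.2.** Let $M(x)=\{y\in\mathbb R\mid (y^2-1)^2-xy\le0\}$. The (MFCQ) of [7] holds at both points of $M(0)=\{-1,1\}$. For $x\neq0$, every point of $M(x)$ has the sign of $x$. So $M$ is not l.r. of order 2.

We use the following classical facts; see [11] for (F1) and [8] for the others. Here $\dim$ is topological dimension, $\dim\emptyset=-1$, and $K$ is a compact metric space.

- **(F1)** (Poincaré–Miranda) Let $\varphi$ map a compact box in $\mathbb R^l$ continuously into $\mathbb R^l$. If each $\varphi_i$ is $\ge0$ on one of the two $i$-th faces and $\le0$ on the other, then $\varphi$ has a zero.
- **(F2)** A finite union of closed subsets of $K$ of dimension $\le d$ has dimension $\le d$.
- **(F3)** If $\dim K<l$, the maps omitting a given point form an open dense subset of $C(K,\mathbb R^l)$.
- **(F4)** If all fibres of a continuous map $\pi:K\to\mathbb R^n$ have dimension $\le d$, then $\dim K\le\dim\pi(K)+d$. An $n$-dimensional subset of $\mathbb R^n$ has interior points.

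**Assumption (A).** $X$ and $T$ are topological spaces and $Y$ is a metric space. The map $h:X\times Y\to\mathbb R^k$ is continuous, $G:Y\times X\times T\to\mathbb R$ is upper semi-continuous (u.s.c.), and $B:X\rightrightarrows T$ is u.r. with compact, possibly empty, values.

For $p:Y\to\mathbb R^k$ and $b\in\mathbb R$, define, with $\sup\emptyset=-\infty$,
$$g(x,y)=\sup_{t\in B(x)}G(y,x,t),\qquad \Sigma(x,p)=\{y\in Y\mid h(x,y)+p(y)=0\},$$
$$M_{p,b}(x)=\{y\in\Sigma(x,p)\mid g(x,y)\le b\}.$$

**Assumption (P).** The order $N$ and the space $\mathcal P$ of perturbations $p$ are of one of three types.

- **(P0)** $k=0$, $\mathcal P=\{0\}$, and $N$ is arbitrary.
- **(P1)** $N=1$, and $Y$ is a robust subset of a normed space with linearly independent continuous linear functionals $\ell_1,\dots,\ell_k$. The space $\mathcal P\cong\mathbb R^{2k}$ consists of the maps with $p_i(y)=a_i\ell_i(y)+c_i$.
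- **(P2)** $X$ is a second countable Baire space, and each non-empty open subset of $Y$ contains a compact set of dimension $\ge k$. Further, $\mathcal P=P^k$, where $P$ is a separable Banach space of real functions on $Y$ with $(q,y)\mapsto q(y)$ continuous. Arbitrary values at up to $N+1$ distinct points can be interpolated in $P$.

For $Y\subset\mathbb R^m$, the polynomials of degree $\le N$ are an admissible $P$. For compact $Y$, the space $C(Y)$ is admissible for all $N$.

## 3. Solvability of perturbed equations

### 3.1. Diagonal perturbations

**Lemma 3.1.** *Let $\varepsilon,\rho>0$, $Q=[0,\rho]^k$, and let $f:Q\to\mathbb R^k$ be continuous. There are $s\in Q$ and $a\in\{0,-\varepsilon\}^k$ such that*
$$f_i(s)+a_is_i\in\varepsilon\rho\,\mathbb Z\qquad(i=1,\dots,k).$$

**Proof.** Put
$$\varphi_i(s)=\sin\frac{\pi f_i(s)}{\varepsilon\rho}\cdot\sin\frac{\pi\,(f_i(s)-\varepsilon s_i)}{\varepsilon\rho}.$$
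For $s_i=0$ this is a square, and for $s_i=\rho$ it is the negative of a square. By (F1), all $\varphi_i$ vanish at some $s$. Take $a_i=0$ if the first factor vanishes there, and $a_i=-\varepsilon$ otherwise. ∎

The lemma gives a sharp bound that does not depend on $f$.

**Corollary 3.2.** *The set of $(a,c)\in[-\varepsilon,\varepsilon]^k\times\mathbb R^k$ for which the system $f_i(s)+a_is_i+c_i=0$, $i=1,\dots,k$, has a solution in $Q$ has Lebesgue measure at least $(\varepsilon^2\rho)^k$. Equality holds for constant $f$.*

**Proof.** Let $C_a$ be the section of this compact set at $a$, and fix $\alpha\in[0,\varepsilon]^k$. Apply Lemma 3.1 to $(f_i(s)+\alpha_is_i+c_i)_i$ for arbitrary $c$. It shows that the sets $C_a+\varepsilon\rho\mathbb Z^k$, $a\in\alpha+\{0,-\varepsilon\}^k$, cover $\mathbb R^k$. Hence the measures of these $2^k$ sets $C_a$ add up to at least $(\varepsilon\rho)^k$. Now integrate over $\alpha$.

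For constant $f$, the measure of $C_a$ is $\rho^k\prod_i|a_i|$, which gives equality. ∎

### 3.2. Interpolating perturbations

We begin with a classical separation argument (cf. [8]).

**Lemma 3.3.** *Let $K$ be a compact metric space with $\dim K\ge d\ge1$. There are distinct $u,v\in K$ such that $\dim f^{-1}(0)\ge d-1$ for every continuous $f:K\to\mathbb R$ with $f(u)f(v)<0$.*

**Proof.** Otherwise, each pair $u\ne v$ admits a continuous $f_{uv}$ with $f_{uv}(u)<0<f_{uv}(v)$ whose zero set has dimension $\le d-2$.

Let $W$ be an open neighborhood of a point $u$. Finitely many sets $\{f_{uv}>0\}$ cover $K\setminus W$. The intersection of the corresponding sets $\{f_{uv}<0\}$ is an open neighborhood of $u$ inside $W$. Its boundary lies in the union of the zero sets, so it has dimension $\le d-2$ by (F2). Thus $\dim K\le d-1$, a contradiction. ∎

**Lemma 3.4.** *Assume (P2). Let $D_0\subset P$ be dense and let $y_1,\dots,y_r\in Y$ be distinct, $r\le N$. There are $C>0$ and disjoint open sets $V_j^0\ni y_j$ with the following property.*

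*Let $\varepsilon>0$, let $K_j\subset V_j^0$ be compact with $\dim K_j\ge k$, and let $f:\bigcup_jK_j\to\mathbb R^k$ be continuous with $|f|\le\varepsilon$. Then there is $q\in D_0^k$, with $\|q_i\|<2C\varepsilon$ for all $i$, such that $f+q$ has a zero in every $K_j$.*

**Proof.** Choose $e_1,\dots,e_r\in P$ with $e_l(y_j)=\delta_{lj}$. If the $V_j^0$ are small, the matrix $(e_l(u_j))$ is close to the identity for all $u_j\in V_j^0$. So there is $C>0$ such that any $w\in\mathbb R^r$ is interpolated at any such $u_1,\dots,u_r$ by an element of norm $\le C|w|$.

Starting from $K_j^0=K_j$, we construct $q_i$ and compact sets $K_j^i\subset K_j^{i-1}$ with
$$\dim K_j^i\ge k-i,\qquad f_i+q_i=0\ \text{ on }K_j^i.$$
At step $i$, take $u_j,v_j\in K_j^{i-1}$ from Lemma 3.3 with $d=k-i+1$. Choose $q'$ with $\|q'\|\le C\varepsilon$ and $(f_i+q')(u_j)=0$ for all $j$.

Let $P_0\subset P$ be the subspace of functions vanishing at all $u_j$. By interpolation at $r+1$ points, evaluation at each $v_j$ is a non-zero functional on $P_0$. Finitely many affine hyperplanes of $P_0$ do not cover a neighborhood of zero. After adding a small element of $P_0$ to $q'$, we therefore also have $(f_i+q')(v_j)\neq0$ for all $j$.

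Next add a still smaller function whose sign at each $u_j$ is opposite to that of $(f_i+q')(v_j)$. This shows that the open set
$$\{q\in P\mid \|q\|<2C\varepsilon,\ (f_i+q)(u_j)\,(f_i+q)(v_j)<0\ \text{ for all }j\}$$
is non-empty. Pick $q_i\in D_0$ in it, and let $K_j^i$ be the zero set of $f_i+q_i$ in $K_j^{i-1}$. Lemma 3.3 gives $\dim K_j^i\ge k-i$.

After $k$ steps, the sets $K_j^k$ are non-empty and consist of zeros of $f+q$. ∎

**Remark 3.5.** Lemma 3.4 is related to Nöbeling's theorem that a $k$-dimensional compactum in $\mathbb R^m$ has a $k$-dimensional projection onto a coordinate $k$-plane; see [12, 17]. We do not claim that the zeros are stable under small changes of $f$. Dranishnikov's counterexample [3] to Chogoshvili's conjecture shows that intersections of compacta with affine planes may all be unstable.

### 3.3. Robustness of the solution map

**Proposition 3.6.** *Under (A) and (P), the map $\Sigma:X\times\mathcal P\rightrightarrows Y$ is l.r. of order $N$.*

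**Proof.** Case (P0) is trivial. Otherwise, let $\bar y_j\in\Sigma(\bar x,\bar p)$, and let $U\ni\bar x$ and $V_j\ni\bar y_j$ be open. By intersecting neighborhoods of equal points, we may assume that the $\bar y_j$ are distinct.

Fix $\varepsilon>0$. Choose an open neighborhood $\Omega\subset U\times\{\|p-\bar p\|<\varepsilon\}$ of $(\bar x,\bar p)$ and open sets $V_j'$ with $\bar y_j\in V_j'\subset V_j$ such that
$$|h(x,y)+p(y)|<\varepsilon\qquad\text{for }(x,p)\in\Omega,\ y\in\textstyle\bigcup_jV_j'.$$

We claim that there are compact sets $K_j\subset V_j'$ and a set $D\subset\mathcal P$ such that
$$\text{for each }(x,p)\in\Omega\text{ there is }q\in D\text{ with }\Sigma(x,p+q)\cap K_j\neq\emptyset\text{ for all }j.\tag{1}$$
The set $D$ is finite under (P1) and countable under (P2). Its elements have norm $\le C'\varepsilon$, with $C'$ independent of $\varepsilon$.

*Case (P1).* Shrink $V_1'$ so that all $|\ell_i|\le L:=1+\max_i|\ell_i(\bar y_1)|$ on it. Choose vectors $w_j$ with $\ell_i(w_j)=\delta_{ij}$. Since $Y$ is robust, $V_1'$ contains a ball of the ambient space, with centre $y^0$ say. For small $\rho\in(0,1]$, the points
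$$y(s)=y^0+\sum_is_iw_i,\qquad s\in[0,\rho]^k,$$
form a compact set $K_1\subset V_1'$.

Given $(x,p)\in\Omega$, apply Lemma 3.1 to $f(s)=h(x,y(s))+p(y(s))$. We obtain $s$, $a\in\{0,-\varepsilon\}^k$ and $z\in\varepsilon\rho\mathbb Z^k$ with $f_i(s)+a_is_i=z_i$. In particular $|z|\le2\varepsilon$. Then $y(s)\in\Sigma(x,p+q)$ for
$$q_i(y)=a_i\big(\ell_i(y)-\ell_i(y^0)\big)-z_i .$$
Only finitely many $q$ occur, and their coefficients are bounded by $(L+2)\varepsilon$.

*Case (P2).* Shrink $V_j'$ into $V_j^0$, choose compact $K_j\subset V_j'$ of dimension $\ge k$, and apply Lemma 3.4 with a countable $D_0$. This proves the claim.

Since the $K_j$ are compact, the set
$$Z=\{(x,p)\mid\Sigma(x,p)\cap K_j\ne\emptyset\text{ for all }j\}$$
is closed. By (1), its translates $Z-(0,q)$, $q\in D$, cover $\Omega$. One of them contains a non-empty open subset $\Omega'$ of $\Omega$. Under (P1) this follows from the finiteness of $D$. Under (P2) it follows because a product of two second countable Baire spaces is Baire [10, Section 8.K].

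Now $\Omega'+(0,q)$ is an open subset of $Z$ lying in $U\times\{\|p-\bar p\|<(1+C')\varepsilon\}$. As $\varepsilon$ is arbitrary, the proof is complete. ∎

## 4. Generic robustness of SVM's with given structures

### 4.1. Lower robustness

We first add the inequalities.

**Lemma 4.1.** *Assume (A) and (P). Let $y_j\in\Sigma(x,p)$ and $g(x,y_j)<\beta$ for $j=1,\dots,N$. Let $U\ni x$, $\Pi\ni p$ and $V_j\ni y_j$ be open. Then $M_{p',\beta}(x')$ meets every $V_j$ for all $(x',p')$ in some non-empty open subset of $U\times\Pi$.*

**Proof.** The open set $\{G<\beta\}$ contains the compact sets $\{y_j\}\times\{x\}\times B(x)$. Hence it contains open products $V_j'\times U'\times T'$ with $y_j\in V_j'\subset V_j$, $x\in U'\subset U$ and $B(x)\subset T'$.

Put $U_0=U'\cap\operatorname{int}B^+(T')$. Then $g\le\beta$ on each $U_0\times V_j'$. Since $B$ is u.r., we have $x\in\operatorname{cl}U_0$.

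For $x_0\in U_0$ close to $x$, the residuals $h(x_0,y_j)+p(y_j)$ are small. Interpolation at the distinct points among the $y_j$ gives $p_0\in\Pi$ with $y_j\in\Sigma(x_0,p_0)$ for all $j$. Under (P1), a change of the constants $c_i$ does this. Now apply Proposition 3.6 at $(x_0,p_0)$ to the neighborhoods $U_0\times\Pi$ and $V_j'$. ∎

A tuple $(\bar x,\bar y_1,\dots,\bar y_N)$ with $\bar y_j\in M_{p,b}(\bar x)$ satisfies the *descent condition* if

**(D)** each of its neighborhoods contains a tuple $(x,y_1,\dots,y_N)$ with $y_j\in\Sigma(x,p)$ and $g(x,y_j)<b$ for all $j$.

**Theorem 4.2** (main theorem). *Assume (A) and (P). Let $X$ be second countable and $Y$ separable.*

1. *The map $(x,p,b)\mapsto M_{p,b}(x)$ is l.r. of order $N$ on $X\times\mathcal P\times\mathbb R$.*
2. *There is a dense $G_\delta$ set $\mathcal R\subset\mathcal P$ such that, for all $p\in\mathcal R$ and $b\in\mathbb R$, the map $M_{p,b}$ is l.r. at every tuple satisfying (D).*
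3. *For each $p\in\mathcal R$ and all but countably many $b$, the map $M_{p,b}$ is l.r. of order $N$ on the whole of $X$.*

**Proof.** 1. Let $y_j\in M_{p,b}(x)$ and $\delta>0$. Apply Lemma 4.1 with $\beta=b+\delta$, and multiply the resulting open set by the interval $(b+\delta,b+2\delta)$.

2. Let $W=U\times V_1\times\dots\times V_N$ run through a countable base of $X\times Y^N$, and let $\beta\in\mathbb Q$. Let $S(W,\beta)$ be the set of those $p$ for which $W$ contains a tuple with $y_j\in\Sigma(x,p)$ and $g(x,y_j)<\beta$ for all $j$. Let $O(W,\beta)$ be the projection to $\mathcal P$ of
$$\operatorname{int}\{(x,p)\in U\times\mathcal P\mid M_{p,\beta}(x)\cap V_j\ne\emptyset\text{ for all }j\}.$$
The set $O(W,\beta)$ is open, and Lemma 4.1 gives $S(W,\beta)\subset\operatorname{cl}O(W,\beta)$.

The boundary of an open set is closed and nowhere dense. Therefore
$$\mathcal R=\mathcal P\setminus\bigcup_{W,\beta}\partial O(W,\beta)$$
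is a dense $G_\delta$ set, and $\mathcal R\cap S(W,\beta)\subset O(W,\beta)$.

Let $p\in\mathcal R$, and let $W$ be a basic neighborhood of a tuple satisfying (D). Then $p\in S(W,\beta)$ for some rational $\beta<b$, and so $p\in O(W,\beta)$. Thus $M_{p,\beta}(x)\subset M_{p,b}(x)$ meets every $V_j$ for all $x$ in a non-empty open subset of $U$.

3. Fix $p\in\mathcal R$. If (D) fails at a feasible tuple, then for some basic neighborhood $W$ of it,
$$b=\min\Big\{\max_jg(x,y_j)\ \Big|\ (x,y_1,\dots,y_N)\in W,\ y_j\in\Sigma(x,p)\text{ for all }j\Big\}.$$
Each $W$ accounts for at most one $b$. For all other $b$, part 2 applies at every feasible tuple. ∎

The removal of boundaries in part 2 is the device behind Fort's theorem [4]. Part 3 uses the classical countability of local minimum values. For $k=0$, part 2 follows directly from Lemma 4.1 and needs no countability assumption.

Intersecting the sets $\mathcal R$ over $N$ gives the following.

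**Corollary 4.3.** *In Theorem 4.2, suppose that $k=0$, or that (P2) holds for all $N$ with the same $P$. Then, for each $p$ in a dense $G_\delta$ set and all but countably many $b$, the map $M_{p,b}$ is l.r. of all orders. It is then $\varepsilon$-lower robust wherever its value is totally bounded.*

### 4.2. Marginal value functions

An extended real function $\varphi$ is *upper robust* if all sets $\{\varphi<\gamma\}$ are robust. It is *robust* if the preimages of open sets are robust. Sums and maxima of upper robust functions need not be upper robust, but the order $N$ overcomes this. For $N=1$, the first statement below is [7, Theorem 5.1].

**Corollary 4.4.** *Let $(p,b)$ be as in Theorem 4.2(3), let $\psi_1,\dots,\psi_N:X\times Y\to\mathbb R$ be u.s.c., and put*
$$\varphi_j(x)=\inf\{\psi_j(x,y)\mid y\in M_{p,b}(x)\}.$$
*Then $\max_j\varphi_j$ is upper robust. So is $\sum_j\varphi_j$, provided no $\varphi_j$ takes the value $-\infty$. If $Y$ is compact, $g$ is lower semi-continuous and $\psi_1$ is continuous, then $\varphi_1$ is robust.*

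**Proof.** Let $\varphi_j(\bar x)<\gamma_j$ for all $j$. Choose $\bar y_j\in M_{p,b}(\bar x)$ and product neighborhoods of $(\bar x,\bar y_j)$ on which $\psi_j<\gamma_j$. Definition 2.1 shows that $\bigcap_j\{\varphi_j<\gamma_j\}$ is robust. The strict lower level sets of the maximum and of the sum are unions of such sets.

In the last case, $M_{p,b}$ has a closed graph and $Y$ is compact, so $\varphi_1$ is lower semi-continuous. The intersection of an open set with a robust set is robust, which gives the claim. ∎

### 4.3. Sharpness of the assumptions

The dimension condition in (P2) is necessary for locally compact $Y$.

**Proposition 4.5.** *Let $Y$ be locally compact and metric, and let $k\ge1$. Suppose that some non-empty open subset of $Y$ contains no compact set of dimension $\ge k$. Let $\mathcal P$ be any separable Banach space of maps $Y\to\mathbb R^k$ with $(p,y)\mapsto p(y)$ continuous. Then there is a continuous $h:\mathbb R^k\times Y\to\mathbb R^k$ such that $\Sigma(\cdot,p)$ fails to be l.r. for all $p$ in a dense $G_\delta$ set.*

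**Proof.** Take a non-empty open $V$ whose closure $K$ is compact with $\dim K<k$. Let $D\subset\mathcal P$ be countable and dense. By (F3) and Baire's theorem, some $f\in C(K,\mathbb R^k)$ satisfies $(f+q)(K)\cap\mathbb Q^k=\emptyset$ for all $q\in D$. Extend $f$ continuously to $Y$, and put $h(x,y)=f(y)-x$.

The set of $p$ with $(f+p)(K)\cap\mathbb Q^k=\emptyset$ is a $G_\delta$ set containing $D$. For these $p$, the inverse image of $V$ under $\Sigma(\cdot,p)$ is $(f+p)(V)$. This set is non-empty and has no interior points. ∎

**Example 4.6** (no parameter can be frozen). In (P1), take $X=\mathbb R$, $Y=\mathbb R^k$, $\ell_i(y)=y_i$ and $h_i=0$ for $i\ge2$. Consider perturbations with $a_i\neq0$ for all $i\ge2$. In the first two cases there are no inequalities.

- If $a_1$ is frozen at $\alpha$, take $h_1=x-\alpha y_1$. Solutions exist exactly for $x=-c_1$.
- If $c_1$ is frozen at $\gamma$, take $h_1=|x|+|y_1|^{1/2}-\gamma$. Solutions with small $|y_1|$ exist exactly for $x=0$.
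- If $b$ is frozen at $\beta$, take $h_1=0$, $a_1\ne0$ and $g=\beta+|x|$. Feasible points exist exactly for $x=0$.

Lower robustness fails in each case.

**Example 4.7** ($N$ interpolation points do not suffice). Let $k=1$ and $Y=\mathbb R$. Let $X=P$ be the space of polynomials of degree $<N$, and put $h(x,y)=-x(y)$. Then $\Sigma(p,p)=\mathbb R$, whereas $\Sigma(x,p)$ has fewer than $N$ points for $x\ne p$. So $\Sigma(\cdot,p)$ is not l.r. of order $N$ for any $p$.

### 4.4. Category and measure

**Theorem 4.8** (one equation). *In Theorem 4.2, assume (P1) with $k=1$. Let $Y$ be open in its normed space and let $B$ be u.s.c. Then parts 2 and 3 also hold with a subset of $\mathbb R^2$ of full Lebesgue measure in place of $\mathcal R$.*

**Proof.** Let $U$ run through a countable base of $X$, and $V$ through a countable base of balls in $Y$. Let $O\subset\mathbb R^2$ be the open set of those $p$ for which $h(x,\cdot)+p$ takes both signs on $V$ for some $x\in U$. For $p\in O$, the sign change persists near $x$. So $\Sigma(\cdot,p)$ meets $V$ on a non-empty open subset of $U$.

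Suppose that $p\notin O$, but $f=h(x,\cdot)+p$ vanishes at some $u\in V$ for some $x\in U$. Choose $v\in V$ with $\ell_1(v)\ne\ell_1(u)$, and $\sigma=\pm1$ with $\sigma f(v)\ge0$. Then
$$p+\{q\in\mathcal P\mid\sigma q(u)<0<\sigma q(v)\}\subset O,$$
and the set in braces is a non-empty open cone. So $p$ is not a density point of $\mathbb R^2\setminus O$. By Lebesgue's density theorem, such $p$ form a null set. Hence $\Sigma(\cdot,p)$ is l.r. for almost every $p$.

Since $B$ is u.s.c. with compact values, $g$ is u.s.c., and $\{g<b\}$ is open. For these $p$, condition (D) therefore implies lower robustness of $M_{p,b}$. Part 3 follows as before. ∎

**Theorem 4.9** (several equations). *Let $k\ge2$ and $m\ge1$. There are a continuous $h:\mathbb R\times\mathbb R^m\to\mathbb R^k$ and a null set $E\subset\mathbb R^k$ such that $\Sigma(\cdot,p)$ is not l.r. for any locally Lipschitz $p$ with $p(0)\notin E$.*

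Thus, for this $h$ and $m\ge k$, the set $\mathcal R$ of Theorem 4.2 under (P1) has measure zero.

**Proof.** We use the Oxtoby–Ulam theorem [14]. Let a Borel probability measure on $[0,1]^k$ be non-atomic, positive on non-empty open sets and zero on the boundary. Then a homeomorphism of the cube carries it to Lebesgue measure.

Apply this to the average of Lebesgue measure and normalized length on one edge of a square inside the open cube. We obtain a continuous injection $H:[0,1]^2\to\mathbb R^k$ such that $\Gamma=H([0,1]\times\{0\})$ has positive measure. Put
$$d(s)=\min\{\operatorname{dist}(H(x,s'),\Gamma)\mid x\in[0,1],\ s'\in[s,1]\}.$$
This function is continuous, non-decreasing, and positive for $s>0$. Let $\tau$ be the inverse of $s\mapsto s\,d(s)$, extended by the value $1$. Then $\tau$ is continuous, $\tau(0)=0$, and $d(\tau(r))=r/\tau(r)$ for small $r>0$.

Enumerate $\mathbb Q^k=\{z_1,z_2,\dots\}$. Define
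$$h(2n+x,y)=H\big(x,\tau(|y|)\big)+z_n\qquad(x\in[0,1],\ n\ge1),$$
and extend $h$ continuously to $\mathbb R\times\mathbb R^m$. By the density theorem, $H((0,1)\times\{0\})+\mathbb Q^k$ has full measure. So, for $p(0)$ outside a null set $E$, we can write $-p(0)=H(x_0,0)+z_n$ with $0<x_0<1$.

The point $(2n+x_0,0)$ then solves $h+p=0$. A nearby solution $(2n+x,y)$ with $y\ne0$ would satisfy
$$|p(y)-p(0)|=|H(x,\tau(|y|))-H(x_0,0)|\ge\frac{|y|}{\tau(|y|)}.$$
For small $y$, this contradicts the Lipschitz property. If $y=0$, injectivity gives $x=x_0$. So the graph of $\Sigma(\cdot,p)$ has an isolated point, at which the map is not l.r. ∎

## 5. Robustness through constraint qualifications

We turn to the unperturbed map $M=M_{0,0}$. In this section (A) holds, $X$ and $Y$ are subsets of normed spaces, and $\bar z=(\bar x,\bar y)$ lies in the graph of $M$.

Theorem 6.32 of [7] concerns $k=0$ and u.s.c. $B$. It assumes directions $\xi$ and $\eta$, tangent to $X$ and $Y$, with $D_xG\,\xi+D_yG\,\eta<0$ at all active indices. This does not suffice, for two reasons.

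**Example 5.1.**

1. Take $X=[-1,1]$, $Y=\mathbb R$, $T=[0,2]$, $B(x)=\{2|x|\}$ and $G(y,x,t)=t-x$. At $\bar x=0$, (EMFCQ) holds with $\xi=1$. Yet $M(0)=\mathbb R$ and $M(x)=\emptyset$ for $x\ne0$. The proof in [7] overlooks that $G(\bar y,\bar x,t)$ may be positive for $t\in B(x)\setminus B(\bar x)$. Here $b=0$ is the only exceptional level.
2. Take $X=\{0\}\cup\bigcup_{n\ge1}[100^{-n},2\cdot100^{-n}]$ and $Y=\{0\}\cup\{10\cdot100^{-n}\mid n\ge1\}$, with the constraints $y\le2x$ and $x\le2y$. The (MFCQ) holds at the origin with $\xi=\eta=1$, but $M(x)=\emptyset$ for $x\neq0$. The pair $(\xi,\eta)$ must therefore be tangent to $X\times Y$.

Call $d$ *tangent* if $\bar z+s_nd_n\in X\times Y$ for some $s_n\downarrow0$ and $d_n\to d$. Call $d$ a *descent direction* if $g(\bar z+sd')<0$ for all small $s>0$ and all $d'$ near $d$ with $\bar z+sd'\in X\times Y$. Below we write $G(z,t)$ for $G(y,x,t)$.

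**Lemma 5.2.** *Let $T$ be compact metric, $G$ continuous and $B$ u.s.c. Put $T_0=\{t\in B(\bar x)\mid G(\bar z,t)=0\}$. For $t$ near $T_0$, let $G(\cdot,t)$ be Fréchet differentiable at $\bar z$, uniformly in $t$, with a derivative $DG(t)$ continuous in $t$. Suppose that $DG(t)d<0$ on $T_0$, and that*
$$\sup_{t\in B(x)}G(\bar z,t)\le o(\|x-\bar x\|).\tag{2}$$
*Then $d$ is a descent direction.*

Condition (2) is automatic for fixed index sets.

**Proof.** Otherwise there are $z_n=(x_n,y_n)=\bar z+s_nd_n$, with $s_n\downarrow0$ and $d_n\to d$, and $t_n\in B(x_n)$ with $G(z_n,t_n)\ge0$. Along a subsequence, $t_n\to t\in B(\bar x)$. By continuity, $t\in T_0$. Then (2) gives
$$0\le G(\bar z,t_n)+s_nDG(t_n)d_n+o(s_n)\le s_nDG(t)d+o(s_n),$$
which is impossible. ∎

**Theorem 5.3.** *Let $d$ be a tangent descent direction at $\bar z$. Then $M$ is l.r. at $\bar z$ in each of the following cases.*

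1. *$k=0$.*
2. *$X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are open, $h$ is differentiable at $\bar z$, $Dh(\bar z)$ is onto, $Dh(\bar z)d=0$, and one of the following holds:*
   - *(i) $D_yh(\bar z)$ is onto;*
   - *(ii) there is a neighborhood $V_0$ of $\bar y$ with $\dim\{y\in V_0\mid h(x,y)=0\}\le m-k$ for all $x$ near $\bar x$.*

**Proof.** In case 1, condition (D) holds, and Lemma 4.1 applies with $\beta=0$.

In case 2, put $l=n+m-k$. Let $J:\mathbb R^l\to\ker Dh(\bar z)$ be a linear isomorphism, and let $L$ be a linear right inverse of $Dh(\bar z)$. On $Q=[-\delta,\delta]^l\times[-\delta,\delta]^k$, put
$$z_s(w,v)=\bar z+s(d+Jw+Lv).$$
As $s\downarrow0$, we have $h(z_s(w,v))/s\to v$ uniformly.

Let $U\times V$ be a neighborhood of $\bar z$. Fix first $\delta$ and then $s$ so small that $z_s(Q)\subset U\times V$, $g<0$ on $z_s(Q)$, and $|h\circ z_s/s-v|<\delta$ on $Q$. Let $Z\subset Q$ be the zero set of $h\circ z_s$, and let $\pi$ be the projection onto $\mathbb R^n$. It suffices to show that $\pi(z_s(Z))$ has interior points.

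(i) Choose $L$ with range in $\{0\}\times\mathbb R^m$. By (F1), each $w$ admits a $v$ with $(w,v)\in Z$. Since $D_yh(\bar z)$ is onto, so is $\pi J$. Hence $\pi(z_s(Z))$ contains an open set.

(ii) Here $m\ge k$, and we may assume that (ii) holds on $U\times V$. Suppose that $\dim Z<l$. By (F3) and Tietze's theorem, there is a continuous $e:Q\to\mathbb R^l$ with $|e|\le\delta$ such that $w+e(w,v)\neq0$ on $Z$. But (F1) gives a zero of $(w+e,\,h\circ z_s)$, a contradiction.

Thus $\dim Z\ge l$. Since $z_s$ is injective, the fibres of $\pi\circ z_s$ on $Z$ have dimension $\le m-k$. By (F4), its image has dimension $n$ and has interior points. ∎

Case 1 and Lemma 5.2 give the corrected form of [7, Theorems 6.29 and 6.32] for continuous data. Case 2(i) follows Halkin's approach to implicit functions [6]. Case 2(ii) covers singular systems such as $h=y^2-x$. The example $h=x$, with $m=k=1$, shows that (i) and (ii) cannot both be dropped.

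Finally, let $k=0$ and $e(x)=\max\{g(x,\bar y),0\}$. Following [7, Definition 6.19], the system is *$r$-regular* at $\bar z$ if
$$\operatorname{dist}(\bar y,M(x))\le r(e(x))\qquad(x\in S)$$
for some set $S\ni\bar x$ with $\bar x\in\operatorname{cl}\operatorname{int}S$ and some non-decreasing $r$ with $r(0)=r(0+)=0$.

**Proposition 5.4.** *If $k=0$ and $e$ is continuous, then the system is $r$-regular at $\bar z$ if and only if $M$ is l.r. at $\bar z$.*

**Proof.** Under $r$-regularity, $\operatorname{dist}(\bar y,M(x))\to0$ as $x\to\bar x$ in $S$. This gives lower robustness, as in [7, Theorem 6.20].

Conversely, choose non-empty open sets $U_n$ within distance $1/n$ of $\bar x$ on which $\operatorname{dist}(\bar y,M(x))<1/n$. By continuity, we can shrink each $U_n$ so that either $e\equiv0$ on it or $\inf_{U_n}e>0$. Put $S=\{\bar x\}\cup\bigcup_nU_n$ and
$$r(\tau)=\sup\{\operatorname{dist}(\bar y,M(x))\mid x\in S,\ e(x)\le\tau\}.$$
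If $e(x)=0$, then $\bar y\in M(x)$, so $r(0)=0$. If $\tau$ is smaller than all the positive infima belonging to $U_1,\dots,U_n$, then $r(\tau)\le1/n$. ∎

For finitely many continuous inequalities, (MFCQ) with a tangent direction therefore implies $r$-regularity. The constraint $y^2\le0$ shows that the converse fails. By Example 5.1(1), (EMFCQ) alone does not imply $r$-regularity.

## 6. Conclusion

Under (A) and (P), on second countable spaces, equations are no obstacle to lower robustness after an arbitrarily small perturbation. No differentiability or constraint qualification is needed.

Two questions remain. Example 4.6 shows that the family (P1) is minimal coordinate by coordinate, but we do not know the least dimension of an arbitrary linear family with the same effect. We also do not know whether the failure in Theorem 4.9 can occur for Lipschitz $h$.

## 7. Summary of results

Assumption (A) holds throughout. In the first four rows, $X$ is second countable, $Y$ is separable, and countably many levels $b$ are excluded for each $p$.

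| Setting | Perturbations | Conclusion | Reference |
|---|---|---|---|
| (P0) | level $b$ only | l.r. of all orders | Corollary 4.3 |
| (P1) | dense $G_\delta$ in $\mathbb R^{2k}$ | l.r. | Theorem 4.2 |
| (P2) | dense $G_\delta$ in $P^k$ | l.r. of order $N$ | Theorem 4.2 |
| (P1), $k=1$, $Y$ open, $B$ u.s.c. | almost all | l.r. | Theorem 4.8 |
| (P1), $k\ge2$ | almost all | l.r. can fail | Theorem 4.9 |
| tangent descent direction, with case 2 of Theorem 5.3 if $k\ge1$ | none | l.r. at the point | Theorem 5.3 |
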